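# The cost of computing the optimal Receiver Operating Characteristic (ROC) curve by black-box weighted classification

Claude

*Autonomous unpublished manuscript*

This paper studies how many calls to a weighted classification routine are needed to recover the optimal ROC curve of Liu and Zhu [2022], when the model space can be accessed only through that routine. In the worst case over finite model spaces of VC dimension at most $d$, accuracy $\varepsilon$ takes $(1/\varepsilon)^{(1+o(1))d}$ calls, so exhaustive enumeration has the best possible exponent. In the same setting, any worst-case guarantee on the two error rates of a fitted classifier is either met by one call of the weighted method with 0/1 loss or requires $e^{\Omega(d)}$ calls. We give the practical motivation and earlier work, the setup, the main theorems, some supporting lemmas and all the proofs.

## A Practical issues

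In this section, we explain the question, what the answer means in practice, and how it relates to earlier work.

Liu and Zhu [2022] define the optimal ROC curve over a model space as the Pareto frontier of its pairs of false positive rate (FPR) and true positive rate (TPR). The constrained method, which maximizes TPR under a bound on FPR, targets this curve. The weighted method, which varies the two class weights, can miss part of it under misspecification, even with the 0/1 loss (their Theorem S4). They also point out that the constrained method is hard to build from existing classification software.

This suggests a way to improve the weighted method. Software accepts much more than two class weights: one can reweight single observations, flip labels, add synthetic points, and adapt each fit to the earlier ones. In principle this is enough, since every member of a finite model space is the unique solution of some weighted problem.

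We show that the cost is prohibitive in the worst case. A general-purpose procedure needs nearly as many fits to estimate one point of the curve as to enumerate the model space at the same resolution (Theorem 1). With subexponentially many fits, it may find nothing appreciably better than what the weighted method finds (Theorems 2 and 3).

Two restrictions should be kept in mind. First, our model spaces are constructed for the purpose and are unknown to the procedure. We make no claim about algorithms that use the structure of a particular model, such as linear classifiers. Second, the target is the curve of the model space itself. If random mixtures of classifiers are acceptable, the target becomes the ROC convex hull [Provost and Fawcett, 2001], for which efficient reductions to weighted classification are known [see, e.g., Agarwal et al., 2018, Narasimhan et al., 2022].

The closest earlier work is in discrete optimization. Lee et al. [2011] prove a $2^{\sqrt n/4}$ lower bound for a two-criterion problem on an $n$-element ground set given by a linear optimization oracle. In ROC terms, their example concerns accuracy of order $n^{-1/2}$. We borrow their idea of hiding a balanced solution among unbalanced ones. Buchheim [2020] proves exponential oracle lower bounds for robust combinatorial optimization and also treats approximation. Bazgan et al. [2022] determine the approximation quality of weighted sums of the objectives, which here means varying only the class weights. In learning theory, Larsen et al. [2024] prove computational hardness of derandomization for a growing number of distributions, and Okoroafor [2026] hides functions from a weighted oracle to bound the sample complexity of multicalibration.

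To our knowledge, two features of our results are new. One is the sharp exponent in terms of VC dimension. The other is an exponential lower bound whose rate stays positive as the requested improvement over class weighting tends to zero. Both come from making the surrounding classifiers random and unknown as well, and comparing the hidden classifier with one that has been left out.

## B Procedures based on weighted classification

In this section, we fix the notation and say what a procedure is allowed to do.

Let $(X,Y)\in\mathcal X\times\{-1,1\}$, and let $P^-$ and $P^+$ be the laws of $X$ given $Y=-1$ and $Y=1$. For a measurable classifier $h:\mathcal X\to\{-1,1\}$, write
$$\rho(h)=(\mathrm{FPR}(h),\mathrm{TPR}(h))=(P^-(h=1),P^+(h=1)),\qquad \mathrm{FNR}(h)=1-\mathrm{TPR}(h).$$
Model spaces $\mathcal H$ are nonempty and finite, with no bound on their size. This ensures that minimizers exist, and it only strengthens the lower bounds. The optimal ROC curve is the Pareto frontier of $\rho(\mathcal H)$, and its height at $\alpha$ is
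$$s_{\mathcal H}(\alpha)=\max\{\mathrm{TPR}(h): h\in\mathcal H,\ \mathrm{FPR}(h)\le\alpha\},\qquad \max\emptyset=0 .$$
We say that $(u,v)$ *$\varepsilon$-dominates* $(u',v')$ if $u\le u'+\varepsilon$ and $v\ge v'-\varepsilon$. Distances in the plane are in the maximum norm, and $\log$ is the natural logarithm.

**Definition 1.** *A* fit *takes a finite measure $W$ on $\mathcal X\times\{-1,1\}$ and returns a solution of*
$$\underset{h\in\mathcal H}{\text{minimize}}\quad W\{(x,y):h(x)\ne y\}. \tag{1}$$
*A* procedure *is a possibly randomized rule that chooses fits adaptively. It knows $P^-$, $P^+$ and a bound $d$ on the VC dimension of $\mathcal H$, and it has unlimited computing power. It learns about $\mathcal H$ only from the returned classifiers, and its guarantees must hold however ties in (1) are broken.*

The weighted method with 0/1 loss is the special case in which $W$ is the law of $(X,Y)$ multiplied by class weights. It can minimize any positive combination of FPR and FNR.

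## C Number of fits needed for the optimal ROC curve

In this section, we determine the exponent of the number of fits needed to approximate the curve.

Let $Q^\star(d,\varepsilon)$ be the smallest $Q$ with the following property. For every $(P^-,P^+)$ there is a procedure making at most $Q$ fits such that, for every $\mathcal H$ of VC dimension at most $d$, with probability at least $2/3$ every point of $\rho(\mathcal H)$ is $\varepsilon$-dominated by $\rho(\hat h)$ for some returned $\hat h$.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\left(\frac{c}{\varepsilon\log^2(1/\varepsilon)}\right)^{d}\le Q^\star(d,\varepsilon)\le\left(\frac{C\log(1/\varepsilon)}{\varepsilon}\right)^{d}. \tag{2}$$
*For some $(P^-,P^+)$ and $\alpha$ depending only on $d$ and $\varepsilon$, the lower bound holds even for procedures that only have to output, with probability at least $2/3$, a number $\hat s$ satisfying*
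$$s_{\mathcal H}(\alpha-\varepsilon)-\varepsilon\le\hat s\le s_{\mathcal H}(\alpha+\varepsilon)+\varepsilon. \tag{3}$$

Theorem 1 gives $\log Q^\star(d,\varepsilon)=(1+o(1))\,d\log(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $d$. The upper bound lists every labeling of a random sample. The lower bound applies to a single point of the curve, with a known distribution, and without asking for a classifier at all.

The convex hull is much cheaper. The function $(1-w)\mathrm{TPR}-w\,\mathrm{FPR}$ is 2-Lipschitz in $w$, so a grid of $O(1/\varepsilon)$ class weights maximizes it to within $\varepsilon$ for all $w\in[0,1]$. By separation, every point of $\rho(\mathcal H)$ is then $\varepsilon$-dominated by a mixture of returned classifiers, whatever the value of $d$.

## D Optimality of the weighted method using 0/1 loss

In this section, we ask what a moderate number of fits can achieve. Our first result starts from any finite curve in the open unit square. Its vertices are the points that class weighting can isolate.

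**Theorem 2.** *Let $\Gamma\subset(0,1)^2$ be a nonempty finite set in which no point dominates another. Let $\Gamma_W\subseteq\Gamma$ be the set of vertices of its upper concave envelope, including the endpoints. Let $\kappa$ be the minimum of $x(1-x)$ over all coordinates $x$ of points of $\Gamma$. Take $P^-$ uniform on $[0,1/2)$ and $P^+$ uniform on $[1/2,1)$.*

*For every $d\ge10\log_2(2|\Gamma|)$, every $\delta>0$ and every procedure making at most $Q$ fits, there is a model space $\mathcal H$ of VC dimension at most $d$ such that*

*(i) every point of $\Gamma$ is within $\delta$ of a point of $\rho(\mathcal H)$, and every point of $\rho(\mathcal H)$ is $\delta$-dominated by a point of $\Gamma$;*

*(ii) with probability at least $1-8|\Gamma|Qe^{-\kappa^2d/180}$, every returned classifier $\hat h$ has $\rho(\hat h)$ $\delta$-dominated by a point of $\Gamma_W$.*

By (i), the optimal ROC curve is $\Gamma$ up to an arbitrarily small error. By (ii), the procedure is very likely to miss all of its non-vertex points unless $Q$ is exponential in $d$. Thus the failure that Theorem S4 of Liu and Zhu [2022] exhibits in one example can occur for every such curve, and more elaborate weighting does not repair it.

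Our next result identifies exactly which worst-case guarantees are cheap.

**Theorem 3.** *Let $0<\alpha<\alpha'<1$ and $0<\beta<\beta'<1$. Consider model spaces of VC dimension at most $d$ that contain a classifier with $\mathrm{FPR}\le\alpha$ and $\mathrm{FNR}\le\beta$. The task is to have some fit return, with probability at least $2/3$, a classifier with $\mathrm{FPR}\le\alpha'$ and $\mathrm{FNR}\le\beta'$.*

*(i) If $\alpha/\alpha'+\beta/\beta'\le1$, one fit of the weighted method suffices.*

*(ii) If $\alpha/\alpha'+\beta/\beta'>1$ and $d\ge10$, then in the worst case over distributions and model spaces the task requires at least*
$$\tfrac1{12}\exp(\kappa^2d/720)$$
*fits, where $\kappa=\min\{\alpha(1-\alpha'),\beta(1-\beta')\}$. It can be done with $e^{C'd}$ fits, where $C'$ depends only on $\min\{\alpha'-\alpha,\beta'-\beta\}$.*

Part (i) is the standard weighted-sum argument [see, e.g., Bazgan et al., 2022]. The main feature of (ii) is that its rate does not vanish at the threshold. For example, suppose that some classifier has both error rates at most $\alpha<1/2$. One fit guarantees that both are at most $2\alpha$. Guaranteeing $(2-t)\alpha$ takes $e^{\Omega(d)}$ fits, with an implied constant that depends on $\alpha$ but not on $t\in(0,1)$.

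## E Supporting Lemmas

In this section, we set up the conventions for the lower bounds and prove four lemmas.

We divide $\mathcal X=[0,1)$ into $M$ equal intervals, called cells, and use classifiers that are constant on cells. Such a classifier is a vector $b\in\{0,1\}^M$, where $b_i=1$ means label $1$ on the $i$th cell $I_i$. Problem (1) then maximizes $\langle g,b\rangle$ over $\mathcal H$, where
$$g_i=W(I_i\times\{1\})-W(I_i\times\{-1\}).$$
A correctly guessed member of $\mathcal H$ is returned by one more fit, with $g=2b-1$. So it is harmless to consider only returned classifiers in Theorems 2 and 3.

We break ties lexicographically. This amounts to adding to $g$ a sufficiently small positive multiple of $(2^{-1},\dots,2^{-M})$, depending only on $g$. We may therefore assume that every query $g$ is *generic*, meaning that $b\mapsto\langle g,b\rangle$ is injective on $\{0,1\}^M$.

We stop a procedure after $Q$ fits, or when it is undefined, so that it can be run on any model space. Fix its random seed. Let $G(\mathcal H)$ be the set of queries it makes on $\mathcal H$, and define
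$$v_g(\mathcal H)=\max_{b\in\mathcal H}\langle g,b\rangle,\qquad U(\mathcal H)=\bigcup_{g\in G(\mathcal H)}\{b\in\{0,1\}^M:\langle g,b\rangle>v_g(\mathcal H)\}.$$
Thus $U(\mathcal H)$ is a union of at most $Q$ halfspaces. Probability bounds are proved for each seed and then averaged over the seed.

**Lemma 1.** *(i) If $A\cap U(\mathcal H)=\emptyset$, the runs on $\mathcal H$ and $\mathcal H\cup A$ are identical. Otherwise, the run on $\mathcal H\cup A$ returns an element of $A\setminus\mathcal H$.*

*(ii) Let $A_1,\dots,A_N\subseteq\{0,1\}^M$ be nonempty, with $N\ge2$, and put $\mathcal H_{-f}=\bigcup_{f'\ne f}A_{f'}$. At most $Q$ indices $f$ satisfy $A_f\cap U(\mathcal H_{-f})\ne\emptyset$.*

**Proof of Lemma 1.** As long as the two runs in (i) agree, they make the same next query $g$. Since $g$ is generic, the answers differ exactly when some $b\in A$ has $\langle g,b\rangle>v_g(\mathcal H)$. In that case the answer on $\mathcal H\cup A$ lies in $A\setminus\mathcal H$. This proves (i).

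For (ii), consider the run on $\bigcup_f A_f$. By (i), for each index $f$ in question this run returns an element that belongs to $A_f$ and to no other $A_{f'}$. These elements are distinct, and the run returns at most $Q$ elements. This completes the proof.

**Lemma 2.** *Let $m\ge8d$ be positive integers. Let $\mu$, $\nu_+$ and $\nu_-$ be the uniform laws on subsets of $[2m]=\{1,\dots,2m\}$ of sizes $m$, $m+d$ and $m-d$, and put $\nu=(\nu_++\nu_-)/2$. If $U$ is a union of at most $Q$ halfspaces of the form $\{B\subseteq[2m]:\sum_{i\in B}g_i>\tau\}$, then*
$$\mu(U)\le2\cdot8^d\,\nu(U)+Qe^{-m/8}.$$

**Proof of Lemma 2.** Call a halfspace *positive* if at least $m$ of its coefficients are nonnegative, and *negative* otherwise. For each halfspace fix a set $T$ of $m$ indices, with nonnegative coefficients in the first case and negative coefficients in the second.

Call an $m$-set $B$ *exceptional* for the halfspace if $|T\setminus B|<m/4$ in the first case, or $|T\cap B|<m/4$ in the second. Under $\mu$, either count is hypergeometric with $m$ draws and mean $m/2$. By the inequality of Hoeffding [1963] for sampling without replacement, $B$ is exceptional with probability at most $e^{-2(m/4)^2/m}=e^{-m/8}$.

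Let $U_+$ consist of the $m$-sets that lie in a positive halfspace for which they are not exceptional. Define $U_-$ in the same way for negative halfspaces. Then
$$\mu(U)\le\mu(U_+)+\mu(U_-)+Qe^{-m/8}.$$

Take $B\in U_+$ and add $d$ elements chosen uniformly from its complement. With probability at least $((m/4-d)/m)^d\ge8^{-d}$, they all lie in the corresponding $T$, and then the enlarged set stays in the halfspace. This operation takes the law $\mu$ to $\nu_+$. Hence $\nu_+(U)\ge8^{-d}\mu(U_+)$. Deleting $d$ random elements gives $\nu_-(U)\ge8^{-d}\mu(U_-)$ in the same way. This completes the proof.

The next lemma compares upper tails of Bernoulli sums. The split into large and small coefficients follows the idea of Montgomery-Smith [1990]. We write $\mathrm{Ber}(p)$ for the product law on $\{0,1\}^M$ with mean $p\in[0,1]^M$.

**Lemma 3.** *Let $p=\sum_{j=1}^J\lambda_jp^j$ be a convex combination of points of $[0,1]^M$, and suppose that*
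$$\sum_j\lambda_jp^j_i(1-p^j_i)\ge\kappa>0\quad\text{for all }i.$$
*Let $1\le r<M$ be an integer. Draw $b^j\sim\mathrm{Ber}(p^j)$ and $b^\star\sim\mathrm{Ber}(p)$, and let $A$ be the union of the Hamming balls of radius $r$ around $b^1,\dots,b^J$. For every generic $g$ there is a number $t(g)$ such that*
$$\mathbb P(v_g(A)\ge t(g))\ge\tfrac14e^{-r/2}\quad\text{and}\quad\mathbb P(\langle g,b^\star\rangle\ge t(g))\le2e^{-\kappa^2r/18}. \tag{4}$$

**Proof of Lemma 3.** A generic $g$ has no zero coordinate, so after positive rescaling we may assume $\sum_i\min(g_i^2,1)=r$. Let $T=\{i:|g_i|>1\}$ and $\sigma^2=\sum_{i\notin T}g_i^2$, so that $|T|+\sigma^2=r$. With $a=\kappa/6$ and $g_i^+=\max(g_i,0)$, set
$$t(g)=\sum_{i\in T}g_i^++\sum_{i\notin T}g_ip_i+a\sigma^2-\log2 .$$

For $\pi\in[0,1]$, the function $\Lambda(x)=\log(1-\pi+\pi e^x)$ has
$$\Lambda''(x)=\frac{\pi(1-\pi)e^x}{(1-\pi+\pi e^x)^2}\in\left[\pi(1-\pi)e^{-|x|},\ \tfrac14\right].$$
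Since $2e<6$, Taylor's formula gives
$$\Lambda(x)\ge\pi x+\pi(1-\pi)x^2/6\ \text{ for }|x|\le1,\qquad\Lambda(x)\le\pi x+x^2/8\ \text{ for all }x. \tag{5}$$

We first prove the left inequality in (4). Put $S_j=\sum_{i\notin T}g_ib^j_i$. Averaging the lower bound in (5) with weights $\lambda_j$ shows that some $j$ satisfies
$$\log\mathbb Ee^{S_j}\ge\sum_{i\notin T}g_ip_i+a\sigma^2 .$$
The Paley–Zygmund inequality, Jensen's inequality and the upper bound in (5) give
$$\mathbb P\left(e^{S_j}\ge\tfrac12\mathbb Ee^{S_j}\right)\ge\frac{(\mathbb Ee^{S_j})^2}{4\,\mathbb Ee^{2S_j}}\ge\tfrac14e^{-\sigma^2/2}\ge\tfrac14e^{-r/2}.$$
On this event, replace $b_i^j$ by $\mathbb I(g_i>0)$ for each $i\in T$. The resulting vector lies in $A$, since $|T|\le r$, and its inner product with $g$ is at least $t(g)$.

Next we prove the right inequality. By concavity, $p_i(1-p_i)\ge\kappa$, so $\kappa\le1/4$ and $p_i\in[\kappa,1-\kappa]$. Let $\theta=4a\le1$. For $i\in T$, the variable $g_ib_i^\star-g_i^+$ is nonpositive, and it is below $-1$ with probability at least $\kappa$. Thus
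$$\mathbb Ee^{\theta(g_ib^\star_i-g_i^+)}\le1-\kappa(1-e^{-\theta})\le e^{-\kappa\theta/2}.$$
Using (5) for $i\notin T$ and applying Markov's inequality, we obtain
$$\mathbb P(\langle g,b^\star\rangle\ge t(g))\le2^\theta\exp\left(-\theta a\sigma^2+\frac{\theta^2\sigma^2}8-\frac{\kappa\theta|T|}2\right)=2^\theta e^{-2a^2\sigma^2-2a\kappa|T|}\le2e^{-2a^2r}.$$
Since $2a^2=\kappa^2/18$, this completes the proof.

**Lemma 4.** *Let $Z_0,Z_1\subset[0,1]^2$ be finite, with $Z_0\ne\emptyset$, and let $0<\kappa\le1/4$. Suppose that every $z\in Z_1$ is a convex combination $\sum_{y\in Z_0}\lambda_yy$ with*
$$\sum_{y\in Z_0}\lambda_y\,y_k(1-y_k)\ge\kappa\quad\text{for }k=1,2 .$$
*Let $d\ge10$ satisfy $|Z_0|+|Z_1|\le8^{\lfloor d/10\rfloor}$, let $\delta>0$, and take $P^-,P^+$ as in Theorem 2. For every procedure making at most $Q$ fits there is a model space $\mathcal H$ of VC dimension at most $d$ such that*

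*(i) the Hausdorff distance between $\rho(\mathcal H)$ and $Z_0\cup Z_1$ is at most $\delta$;*

*(ii) with probability at least $1-8|Z_1|Qe^{-\kappa^2d/180}$, every returned $\hat h$ has $\rho(\hat h)$ within $\delta$ of $Z_0$.*

**Proof of Lemma 4.** Let $r=\lfloor d/10\rfloor$, $N=\lceil e^r\rceil$ and $M=2n$, where $n>r$ is chosen below. Then $\rho(b)$ is the pair of averages of the two halves of $b$. For $y\in[0,1]^2$, let $p^y$ have its first $n$ coordinates equal to $y_1$ and its last $n$ coordinates equal to $y_2$.

Draw independent centers from $\mathrm{Ber}(p^y)$, one for each $y\in Z_0$, and take the union of the Hamming balls of radius $r$ around them. Let $A_1,\dots,A_{N+1}$ be independent copies of this random set. Independently draw $b^z\sim\mathrm{Ber}(p^z)$ for each $z\in Z_1$, and put
$$\mathcal H_0=A_1\cup\dots\cup A_N,\qquad\mathcal H=\mathcal H_0\cup\{b^z:z\in Z_1\}.$$

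We first bound the VC dimension. The set $\mathcal H$ is covered by at most $N(|Z_0|+|Z_1|)\le4^r8^r=2^{5r}$ balls of radius $r$. The binary entropy bound gives
$$\sum_{i\le D/10}\binom Di\le2^{0.47D}. \tag{6}$$
If $\mathcal H$ shattered $D>10r$ cells, we would have $2^D\le2^{5r}2^{0.47D}<2^D$. So its VC dimension is at most $10r\le d$.

Next we show that the vectors $b^z$ are rarely returned. By Lemma 1(ii) and exchangeability of $A_1,\dots,A_{N+1}$,
$$\mathbb P(A_{N+1}\cap U(\mathcal H_0)\ne\emptyset)\le\frac Q{N+1}\le Qe^{-r}. \tag{7}$$
Fix $z\in Z_1$, and let $t(g)$ be given by Lemma 3 for $p^z=\sum_y\lambda_yp^y$. Let $E$ be the event that $v_g(\mathcal H_0)<t(g)$ for some $g\in G(\mathcal H_0)$. This event is determined by $\mathcal H_0$.

Conditionally on any $\mathcal H_0$ for which $E$ holds, the set $A_{N+1}$ meets $U(\mathcal H_0)$ with probability at least $e^{-r/2}/4$, by (4). Together with (7), this gives $\mathbb P(E)\le4Qe^{-r/2}$. Outside $E$, the event $b^z\in U(\mathcal H_0)$ requires $\langle g,b^z\rangle\ge t(g)$ for one of at most $Q$ queries, which are independent of $b^z$. Hence
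$$\mathbb P(b^z\in U(\mathcal H_0))\le4Qe^{-r/2}+2Qe^{-\kappa^2r/18}\le6Qe^{-\kappa^2r/18}.$$
By Lemma 1(i) and a union bound, the run on $\mathcal H$ returns a classifier outside $\mathcal H_0$ with probability at most $6|Z_1|Qe^{-\kappa^2r/18}$.

Finally, we choose $n$. Let $E'$ be the event that, for every center used in $\mathcal H_0$ and every $b^z$, the ROC point is within $\delta/2$ of its mean. The number of these vectors does not depend on $n$. By the law of large numbers, we can take $n$ so large that $\mathbb P(E')\ge6/7$ and $r/n\le\delta/2$.

On $E'$, claim (i) holds and all of $\rho(\mathcal H_0)$ is within $\delta$ of $Z_0$. Conditionally on $E'$, and averaging over the seed, a classifier outside $\mathcal H_0$ is returned with probability at most
$$7|Z_1|Qe^{-\kappa^2r/18}\le8|Z_1|Qe^{-\kappa^2d/180}.$$
Here we used $r\ge d/10-1$ and $e^{\kappa^2/18}<8/7$. Some realization in $E'$ therefore satisfies this bound with the probability taken over the seed alone. This completes the proof.

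## F Proofs

**Proof of Theorem 1.** We first prove the lower bound. A procedure as in the definition of $Q^\star$ achieves (3) by reporting the largest TPR among the returned classifiers with FPR at most $\alpha$. It is therefore enough to consider a procedure that achieves (3) with at most $Q$ fits. Set
$$\ell=\lceil\log(1/\varepsilon)\rceil,\qquad m=8d\ell,\qquad k=2m,\qquad q=\left\lfloor\frac1{48\ell\varepsilon}\right\rfloor.$$
For sufficiently small $\varepsilon_0$ we have $q\ge1/(96\ell\varepsilon)$. Let $P^-=P^+$ be uniform on $[0,1)$, and use $M=kq$ cells indexed by $[k]\times[q]$.

Choose a maximal set $\mathcal C\subseteq[q]^k$ in which any two distinct words agree in at most $d-1$ positions, as in Gilbert [1952]. A given word agrees in at least $d$ positions with at most $\binom kdq^{k-d}$ words. By maximality,
$$N:=|\mathcal C|\ge\frac{q^d}{\binom kd}\ge\left(\frac q{16e\ell}\right)^d\ge(1536e\,\ell^2\varepsilon)^{-d}. \tag{8}$$
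In particular, $N\ge2$ if $\varepsilon_0$ is small enough.

For $f\in\mathcal C$ and $B\subseteq[k]$, let $h_{f,B}$ be the classifier that equals $1$ exactly on the cells $(i,f_i)$ with $i\in B$. Any model space consisting of at most one such classifier for each word has VC dimension at most $d$. Indeed, $d+1$ shattered points would lie in distinct cells. One classifier would equal $1$ on all of them and another on exactly $d$ of them. Their words would be distinct and agree in $d$ positions, which is impossible.

Let $\mu$ and $\nu$ be as in Lemma 2. Independently draw $B_f\sim\nu$ for each $f\in\mathcal C$, a uniform word $F\in\mathcal C$, and $B^\star\sim\mu$. Define
$$\mathcal H_{-f}=\{h_{f',B_{f'}}:f'\ne f\},\qquad\mathcal H_0=\mathcal H_{-F},\qquad\mathcal H_1=\mathcal H_0\cup\{h_{F,B^\star}\}.$$
Both $\mathcal H_0$ and $\mathcal H_1$ always have VC dimension at most $d$.

We claim that no answer is correct for both. Let $u=1/(2q)$ and $\Delta=d/(kq)=1/(16\ell q)\ge3\varepsilon$, and take $\alpha=u+\varepsilon$. Every member of $\mathcal H_0$ has $\mathrm{FPR}=\mathrm{TPR}\in\{u-\Delta,u+\Delta\}$, whereas $\rho(h_{F,B^\star})=(u,u)$. So (3) requires
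$$\hat s\le u-\Delta+\varepsilon\le u-2\varepsilon\ \text{ on }\mathcal H_0,\qquad\hat s\ge u-\varepsilon\ \text{ on }\mathcal H_1.$$
Run the procedure on both spaces with the same seed. It errs on each with probability at most $1/3$, so the two runs differ with probability at least $1/3$.

Next we bound this probability from above. Fix the seed, and let
$$U_f=\{B\subseteq[k]:h_{f,B}\in U(\mathcal H_{-f})\}.$$
Since $\langle g,h_{f,B}\rangle=\sum_{i\in B}g_{(i,f_i)}$, the set $U_f$ is a union of at most $Q$ halfspaces of the form in Lemma 2. It is also independent of $B_f$. Lemma 1(ii), applied to the singletons $\{h_{f,B_f}\}$, gives
$$\sum_{f\in\mathcal C}\mathbb E\,\nu(U_f)=\mathbb E\,|\{f:B_f\in U_f\}|\le Q .$$
By Lemma 1(i), the runs differ exactly when $B^\star\in U_F$. Lemma 2 now yields
$$\mathbb P(B^\star\in U_F)=\frac1N\sum_{f\in\mathcal C}\mathbb E\,\mu(U_f)\le\frac{2\cdot8^dQ}N+Qe^{-d\ell}.$$
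Averaging over the seed, and using (8) and $e^{-\ell}\le\varepsilon$, we get
$$\tfrac13\le3Q\,(12288e\,\ell^2\varepsilon)^d .$$
Since $\ell\le2\log(1/\varepsilon)$, the lower bound in (2) follows.

We now prove the upper bound. We use two standard results.

- Sauer's lemma [Sauer, 1972]: a class of VC dimension at most $d$ induces at most $\sum_{i\le d}\binom ni\le(en/d)^d$ labelings of $n\ge d$ points.
- The $\varepsilon$-net theorem [Haussler and Welzl, 1987, Blumer et al., 1989]: there is an absolute constant $C_0$ with the following property. For a finite family of sets of VC dimension at most $D$, with $D\ge1$ and $0<t\le1/2$, an independent sample of size at least $C_0Dt^{-1}\log(1/t)$ meets every member of probability greater than $t$, with probability at least $2/3$.

The disagreement sets $\{h\ne h'\}$, for $h,h'\in\mathcal H$, have VC dimension less than $10d$. Indeed, by Sauer's lemma and (6), they induce at most $2^{0.94D}$ subsets of $D=10d$ points. Draw $n=O(d\varepsilon^{-1}\log(1/\varepsilon))$ points $x_1,\dots,x_n$ from $(P^-+P^+)/2$. With probability at least $2/3$, any two members of $\mathcal H$ that agree on the sample disagree on a set of mass at most $\varepsilon/2$. Their ROC points are then within $\varepsilon$ of each other.

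It remains to obtain one classifier for each of the $K\le(en/d)^d$ labelings of the sample. Suppose that we have a returned classifier $h$ and an index $j\in\{0,\dots,n\}$, and we want all labelings that agree with $h$ on $x_1,\dots,x_j$. Make one fit that puts weight $2^{-i}$ on $(x_i,h(x_i))$ for $i\le j$ and on $(x_i,-h(x_i))$ for $i>j$.

Each weight exceeds the sum of the later ones. Hence the answer $h'$ agrees with $h$ on the first $j$ points and, subject to this, departs from $h$ as early as possible. If it never departs, the labeling of $h$ is the only one with this prefix. If it first departs at $i$, every labeling with this prefix agrees on the first $i$ points with exactly one of $h$ and $h'$. We then continue recursively with $(h,i)$ and $(h',i)$.

Start with an arbitrary fit and $j=0$. The recursion is a binary tree with one leaf for each labeling and one fit at each node. In total we make at most $2K\le(C\varepsilon^{-1}\log(1/\varepsilon))^d$ fits. This completes the proof of Theorem 1.

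**Proof of Theorem 2.** Order $\Gamma$ by its first coordinate. Since no point dominates another, both coordinates increase strictly. Any $z\in\Gamma\setminus\Gamma_W$ lies between two consecutive points $(u,v)$ and $(u',v')$ of $\Gamma_W$, on or below the segment joining them. It therefore lies in the triangle with vertices $(u,v)$, $(u',v')$ and $(u',v)$.

Let $Z_0$ consist of $\Gamma_W$ and the corners $(u',v)$ of all consecutive pairs, and let $Z_1=\Gamma\setminus\Gamma_W$. Every coordinate $x$ of a point of $Z_0$ satisfies $x(1-x)\ge\kappa$. The assumption on $d$ gives $d\ge10$ and
$$|Z_0|+|Z_1|\le2|\Gamma|\le8^{\lfloor d/10\rfloor}.$$
So Lemma 4 applies. We have $\Gamma\subseteq Z_0\cup Z_1$, and each added corner is dominated by a point of $\Gamma_W$. Claims (i) and (ii) thus follow from the corresponding claims of Lemma 4. This completes the proof of Theorem 2.

**Proof of Theorem 3.** Let $R=\alpha/\alpha'+\beta/\beta'$. For (i), use the weighted method to minimize $\mathrm{FPR}/\alpha'+\mathrm{FNR}/\beta'$. The minimum is at most $R\le1$, so each of the two nonnegative terms is at most $1$.

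For (ii), the upper bound follows from Theorem 1 with $\varepsilon=\min\{\alpha'-\alpha,\beta'-\beta,\varepsilon_0\}$. For the lower bound, note that $1<R<2$, and put $\lambda=\alpha/(\alpha'R)$. Then
$$\lambda\alpha'=\alpha/R\in(\alpha/2,\alpha),\qquad(1-\lambda)\beta'=\beta/R\in(\beta/2,\beta).$$
By continuity, we can choose $a\in(\alpha',1)$ and $b\in(\beta',1)$ such that
$$\lambda a<\alpha,\qquad(1-\lambda)b<\beta,\qquad\lambda a(1-a)\ge\kappa/2,\qquad(1-\lambda)b(1-b)\ge\kappa/2 .$$
Apply Lemma 4, with $\kappa/2$ in place of $\kappa$, to
$$Z_0=\{(a,1),\,(0,1-b)\},\qquad Z_1=\{(\lambda a,\,1-(1-\lambda)b)\}.$$
Take $\delta$ smaller than each of $a-\alpha'$, $b-\beta'$, $\alpha-\lambda a$ and $\beta-(1-\lambda)b$.

The resulting model space contains a classifier with $\mathrm{FPR}\le\alpha$ and $\mathrm{FNR}\le\beta$. Every classifier whose ROC point is within $\delta$ of $Z_0$ has $\mathrm{FPR}>\alpha'$ or $\mathrm{FNR}>\beta'$. A procedure with $Q$ fits therefore succeeds with probability at most $8Qe^{-\kappa^2d/720}$. For this to be at least $2/3$ we need $Q\ge e^{\kappa^2d/720}/12$. This completes the proof of Theorem 3.
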